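# A Design-Dependent Characterization of Meta-Learning without Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner that knows nothing about the task distribution may do worse than a learner that ignores the past tasks. For fixed design linear regression with Gaussian noise, we determine exactly which designs admit a meta-learner whose transfer risk at a given input is smaller than that of least squares under *every* task distribution. Three past tasks with one generic example each are enough, in any dimension and without moment assumptions. Two generic examples in dimension $d\ge2$ are not enough, although they are if the task distribution is known to be Gaussian. For translation equivariant learners the two thresholds separate further: three one-example tasks in the Gaussian case and $d+3$ in general. We also show that the guarantee costs nothing in the limit. There is a learner that is never worse than least squares and attains the best risk that the distribution of the past data can certify. For Gaussian task distributions, a protected form of weighted biased regularization comes within $O(1/n)$ of the Bayes risk after $n$ tasks, while keeping the guarantee under all other distributions.

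## 1. Introduction

In the statistical model of meta-learning (Baxter, 2000), source tasks and a target task are drawn independently from one unknown *environment*. Konobeev, Kuzborskij and Szepesvári (2021) study this model for fixed design linear regression with task parameters drawn from $\mathcal N(\alpha,\Sigma)$. They characterize the transfer risk at a single input $x$ and show that weighted biased regularization is optimal up to a constant when $\Sigma$ is known. If $\Sigma$ is poorly estimated, such a learner can lose to least squares fitted on the target alone. This is called negative transfer. *For which designs can a learner beat least squares at $x$ in every environment? How much of the benefit of meta-learning survives this requirement?*

As a first example, suppose that all tasks have the same full-rank design. Each task then supplies a noisy copy of its own regression value at $x$. With three or more tasks, the estimator of James and Stein (1961) lowers the sum of the squared errors. The tasks are exchangeable, so each receives an equal share of the gain (see also Efron and Morris, 1973). This argument fails when the designs differ. If each source task has one example, then typically no source measures the regression value at $x$, and no two sources measure the same quantity.

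Earlier exact guarantees for heterogeneous data mostly concern aggregate losses. Green and Strawderman (1991) and Chen, Owen and Shi (2015) improve on least squares using possibly biased auxiliary data, with the loss summed over several coordinates. No such result for fixed parameters is possible at a single input, because the usual estimator of a scalar normal mean is admissible. Brown, Nie and Xie (2011) treat scalar tasks with unequal noise, a Gaussian environment and a loss summed over tasks.

In multi-task learning, Duan and Wang (2023) and Kim (2026) give procedures that retain the single-task *rate*. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study the limits of adapting to unknown task similarity. Liu et al. (2026) characterize when weighted pooling helps, in terms of the unknown task parameters. Jin, Balasubramanian and Paul (2024) analyze ridge regression with an estimated task covariance asymptotically. To our knowledge, no earlier result identifies the designs for which negative transfer at an input can be excluded exactly.

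**Our contributions.** We give necessary and sufficient conditions on the designs, for Gaussian and for arbitrary environments, with and without translation equivariance (Section 4). The positive results rest on a substitution argument (Section 3). The target imitates each source in turn, and so collects a James–Stein gain that would otherwise be spread over the sources. The negative results combine the classical two-dimensional admissibility argument (Blyth, 1951; Stein, 1956) with an induction over mixtures that are diffuse along the kernels of the designs. Finally, we use three source tasks to turn a learner with small worst-case harm into one with no harm (Section 5). This gives asymptotically optimal learners without negative transfer.

## 2. Setup

Task $0$ is the target and tasks $1,\dots,n$ are the sources. Task $i$ has a fixed design $X_i\in\mathbb R^{m_i\times d}$ and labels

$$Y_i=X_i\theta_i+\varepsilon_i,\qquad \theta_i\sim G,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I).$$

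All parameters and noise vectors are independent, and $\sigma>0$ is known. The environment $G$ is any probability distribution on $\mathbb R^d$. Gaussian environments may have singular covariance.

We assume that $X_0$ has full column rank and fix an input $x\neq0$. Let $Z$ be the least squares estimate of $\theta_0$, and put

$$V=\sigma^2(X_0^\top X_0)^{-1},\qquad u=Vx,\qquad v=x^\top Vx,\qquad \xi=x^\top(Z-\theta_0).$$

Any predictor of a fresh target label at $x$ can be written as $x^\top Z-g$. The *correction* $g$ depends on all labels and possibly on independent randomization. The expected transfer risk is

$$\mathbb E[\mathcal L(x)]=\sigma^2+v-\Gamma_G(g),\qquad\text{where}\quad \Gamma_G(g)=\mathbb E[2\xi g-g^2].$$

We call $\Gamma_G$ the *gain*. It is concave in $g$, so averaging out the randomization never lowers it. The gain of an oracle that knows $G$ is

$$J(G)=\sup_g\Gamma_G(g)=\mathbb E\big[\mathbb E[\xi\mid Z]^2\big].$$

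For $G=\mathcal N(\alpha,\Sigma)$ this is $u^\top(\Sigma+V)^{-1}u$. The oracle risk is then the term $\sigma^2+x^\top\mathcal Tx$ of Konobeev et al. (2021), where $\mathcal T=V-V(\Sigma+V)^{-1}V$.

Given a class of environments, a correction is *safe* if $\Gamma_G(g)\ge0$ throughout the class. It is an *improvement* if $\Gamma_G(g)>0$ throughout the class. A correction is *invariant* if it is unchanged when every $Y_i$ is replaced by $Y_i+X_it$, for any $t\in\mathbb R^d$. Invariant corrections correspond to translation equivariant predictors, which have no preferred origin.

Write $N_i=\ker X_i$. Source $i$ is *relevant* if $X_iu\ne0$, and $r$ denotes the number of relevant sources.

## 3. Substituting the Target for a Source

In this section we construct an improvement from three relevant sources, and then use it to protect other learners.

### 3.1 The Substitution Lemma

For a relevant source $i$, let $c_i=X_iu/\|X_iu\|^2$ and $w_i=X_i^\top c_i$. The statistics $c_i^\top Y_i$ and $w_i^\top Z$ measure $w_i^\top\theta_i$ and $w_i^\top\theta_0$ with Gaussian errors of known variance. Add independent Gaussian noise to the more accurate one so that the error variances agree, and call the results $S_i$ and $T_i$, respectively. Then:

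- $S_i$ and $T_i$ have the same law in every environment.
- The $S_i$ are independent of each other and of $(\xi,T_1,T_2,\dots)$.
- Given the task parameters, $\operatorname{Cov}(\xi,T_i)=w_i^\top u=1$.

**Lemma 3.1.** *Let $W^1,\dots,W^k\in\mathbb R^k$ be linear functions of the labels and of independent Gaussian noise, with a common law in every environment. Suppose that, given the task parameters, $\operatorname{Cov}(\xi,W^j)=a_je_j$, where $e_j$ is the $j$th basis vector. If $\max_ja_j^2\le\rho\|a\|^2$ for some $\rho<1/2$, then for every $G$,*

$$g=(1-2\rho)\sum_{j=1}^k\frac{a_jW_j^j}{1+\|W^j\|^2}\quad\text{satisfies}\quad \Gamma_G(g)\ge(1-2\rho)^2\|a\|^2\,\mathbb E\frac1{1+\|W^1\|^2}.$$

*Proof.* Let $\gamma(s)=s/(1+\|s\|^2)$ and $\mu=\mathbb E(1+\|W^1\|^2)^{-1}$. Gaussian integration by parts, conditionally on the parameters, gives $\mathbb E[\xi\gamma_j(W^j)]=a_j\mathbb E\,\partial_j\gamma_j(W^j)$. On the right we may replace $W^j$ by $W^1$. Since

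$$\sum_ja_j^2\partial_j\gamma_j(s)=\frac{\|a\|^2}{1+\|s\|^2}-\frac{2\sum_ja_j^2s_j^2}{(1+\|s\|^2)^2}\ge\frac{(1-2\rho)\|a\|^2}{1+\|s\|^2},$$

we obtain $\mathbb E[\xi g]\ge(1-2\rho)^2\|a\|^2\mu$. Cauchy–Schwarz and the equality of the laws give

$$\mathbb Eg^2\le(1-2\rho)^2\|a\|^2\,\mathbb E\|\gamma(W^1)\|^2\le(1-2\rho)^2\|a\|^2\mu.\qquad\blacksquare$$

Suppose that sources $1,2,3$ are relevant. Let $S=(S_1,S_2,S_3)$, and form $W^j$ by replacing $S_j$ with $T_j$. With $\rho=1/3$ the lemma gives

$$g_\star=\frac13\sum_{j=1}^3\frac{T_j}{1+T_j^2+\sum_{i\le3,\,i\ne j}S_i^2},\qquad \Gamma_G(g_\star)\ge\frac13\,\mathbb E\frac1{1+\|S\|^2}>0.\tag{1}$$

The vectors $c_i$ can also be chosen without reference to $x$, in which case $a_i=w_i^\top u$. Suppose that the $w_i$ span $\mathbb R^d$ and that all leverages $w_i^\top(\sum_jw_jw_j^\top)^{-1}w_i$ are at most $\rho<1/2$. Then the lemma applies to every $x$, and $g$ is linear in $x$. A single estimate of $\theta_0$ then beats least squares at every nonzero input in every environment.

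### 3.2 From Approximate to Exact Safety

**Lemma 3.2.** *Let $f$ be a correction that does not use the three sources in (1), with $\Gamma_G(f)\ge-h$ for every $G$ and some $h>0$. For $\eta\in(0,1)$, let*

$$A=\{1+\|S\|^2\le\eta/(3h)\},\qquad g=\eta g_\star+(1-\eta)f\,\mathbb I_A.$$

*Then $\Gamma_G(g)>(1-\eta)\,\mathbb P_G(A)\max\{\Gamma_G(f),0\}$ for every $G$.*

*Proof.* By (1), $\eta\Gamma_G(g_\star)>h\,\mathbb P_G(A)$. The event $A$ is independent of $(f,\xi)$, so $\Gamma_G(f\mathbb I_A)=\mathbb P_G(A)\Gamma_G(f)$. Concavity gives $\Gamma_G(g)>\mathbb P_G(A)\,(h+(1-\eta)\Gamma_G(f))$, which implies the claim. $\blacksquare$

## 4. Design-Dependent Thresholds

We now state the main results. Each is a dichotomy: either an improvement exists, or least squares is the only safe predictor.

**Theorem 4.1.** *Consider the class of Gaussian environments.*

1. *If $r\ge2$, there is an improvement. Otherwise every safe correction vanishes almost everywhere.*
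2. *If $r\ge3$, there is an invariant improvement. Otherwise every safe invariant correction vanishes almost everywhere.*

For arbitrary environments, the answer depends on which tasks can stand in for one another. A *scheme* is a list $\tau=(U_0,\dots,U_n)$ of subspaces of $\mathbb R^d$ with $U_i\supseteq N_i$. It describes an experiment in which task $i$ reports $\theta_i$ modulo $U_i$. Position $j$ is *open* if the list can be rearranged into a scheme that begins with $U_j$. The target can then make the $j$th report while the sources make the others.

Let $\mathcal V=\bigoplus_j\mathbb R^d/U_j$, and let $\bar u_j\in\mathcal V$ have the class of $u$ in position $j$ and zeros elsewhere. Let $q(\tau)$ be the dimension of $\operatorname{span}\{\bar u_j:j\text{ open}\}$. Let $q_{\rm inv}(\tau)$ be its dimension modulo the *diagonal* $\{(t,\dots,t):t\in\mathbb R^d\}$ of $\mathcal V$. Write $q$ and $q_{\rm inv}$ for the maxima over all schemes.

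**Theorem 4.2.** *Consider the class of all environments.*

1. *If $q\ge3$, there is an improvement. Otherwise every safe correction vanishes almost everywhere.*
2. *If $q_{\rm inv}\ge3$, there is an invariant improvement. Otherwise every safe invariant correction vanishes almost everywhere.*

*Proof of both theorems.* The constructions are in Appendix A and the converses are in Appendix B. $\blacksquare$

### 4.1 Interpretation of the Results

The next two corollaries, proved in Appendix C, make the conditions explicit.

**Corollary 4.3.** *An improvement for all environments exists if and only if $r\ge3$, or $u\notin N_i+N_j$ for two distinct sources $i,j$.*

The second alternative says that two sources measure a common linear functional that does not vanish at $u$. It is the James–Stein example of the introduction. The corollary says that this example and (1) cover every design on which an improvement exists.

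**Corollary 4.4.** *Let every source have $m$ examples, with $1\le m\le d/2$. For Lebesgue almost all source designs, an improvement exists exactly when $n$ is at least the following number.*

| | Gaussian environments | All environments |
|---|---|---|
| Any predictor | $2$ | $3$ |
| Equivariant predictor | $3$ | $\max\{4,\lceil(d+3)/m\rceil\}$ |

For equivariant learners and one-example tasks, the Gaussian assumption is therefore worth exactly $d$ source tasks.

### 4.2 Proof Sketches

For the Gaussian converse, we use environments supported on the line through $u$. Only the target and the relevant sources respond to them. The problem has $r+1$ dimensions, or $r$ under invariance, and in two dimensions there is no Stein effect.

For arbitrary environments, we use mixtures whose components are diffuse along sums of design kernels. The gain is a polynomial in the mixture weights, with one term for each assignment of tasks to components. We remove these terms by induction, starting with the most diffuse. At each step, suitable weights isolate the rearrangements of one scheme. These form a problem of dimension $q(\tau)$ or $q_{\rm inv}(\tau)$, to which the two-dimensional argument applies.

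## 5. Learning with Many Tasks

The gain in (1) can be small. We now fix the target design, let $n$ grow along a sequence of source designs, and ask how large a safe gain can be.

Write $G'\sim G$ if $X_i\theta$ has the same law under $G'$ and $G$ for every source $i$. No amount of source data distinguishes such environments. Put

$$J_*(G)=\inf_{G'\sim G}J(G').$$

Every correction, safe or not, satisfies $\inf_{G'\sim G}\Gamma_{G'}(g)\le J_*(G)$.

**Theorem 5.1.** *Suppose that the source inputs span $\mathbb R^d$ and that each $X_i$, $i\ge1$, is the limit of a subsequence of the source designs. There are corrections $g_n$, each safe for all environments, such that for every $G$,*

$$\lim_{n\to\infty}\ \inf_{G'\sim G}\Gamma_{G'}(g_n)=J_*(G).$$

The subsequence condition holds for a repeated finite list of designs, and almost surely for i.i.d. designs. If the union of the row spaces is dense, characteristic functions show that $G'\sim G$ implies $G'=G$. This happens almost surely with one standard Gaussian input per task. The safe learner then approaches the Bayes risk in every environment, which is asymptotic optimality in the sense of Robbins (1956).

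The proof optimizes the worst-case gain over a confidence set of environments. Such confidence sets are used by Ignatiadis and Wager (2022), and the minimization defining $J_*$ is a least Fisher information problem in the style of Huber (1964). Exact safety comes from Lemma 3.2.

For Gaussian environments we give an explicit learner with a rate.

**Algorithm 1: protected weighted biased regularization.**

1. Reserve the first three relevant sources.
2. On the other sources, compute the minimizers $\hat\alpha$ of $\sum_i\|Y_i-X_ia\|^2$ and $\hat H$ of $\sum_i\|Y_iY_i^\top-\sigma^2I-X_iHX_i^\top\|_F^2$, over vectors $a$ and symmetric matrices $H$. Let $\hat\Sigma$ be the positive part of $\hat H-\hat\alpha\hat\alpha^\top$.
3. Let $f^\circ=u^\top(\hat\Sigma+V)^{-1}(Z-\hat\alpha)$ and $B=\log n$.
4. If an unreserved source has $\|Y_i\|>B$, put $f=0$. Otherwise let $f$ be $f^\circ$ clipped to $[-B^3,B^3]$.
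5. Return the correction of Lemma 3.2 with $h=n^{-3}$ and $\eta=n^{-2}$.

The predictor $x^\top Z-f^\circ$ is the weighted biased regularization of Konobeev et al. (2021), with moment estimates of $\alpha$ and $\Sigma$.

**Theorem 5.2.** *Suppose that $m_i\le L$ and $\|X_i\|\le L$ for all sources, and that for all large $n$ and all symmetric $H$,*

$$\frac1n\sum_{i=1}^n\|X_iHX_i^\top\|_F^2\ge\|H\|_F^2/L.\tag{2}$$

*There is an $n_0$, independent of the environment, such that for $n\ge n_0$ Algorithm 1 is an improvement for all environments. In each Gaussian environment,*

$$\mathbb E[\mathcal L(x)]\le\sigma^2+x^\top\mathcal Tx+O(1/n).$$

*Proof of both theorems.* See Appendix D. $\blacksquare$

The constant in the last display depends on the environment. The order $1/n$ is that of the mean-estimation term in the lower bound of Konobeev et al. (2021), which is present even when $\Sigma$ is known.

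## 6. Conclusions

Whether negative transfer at an input can be excluded is decided by a dimension count on the designs. Three relevant tasks always suffice, and with many tasks the requirement has no asymptotic cost. Our results assume known Gaussian noise and a target design of full rank, and we make no computational claim for Theorem 5.1. It remains open how large a safe gain can be with a small number of tasks.

## A. Construction of the Improvements

### A.1 Arbitrary Environments

Take a scheme with three open positions $j_1,j_2,j_3$ whose vectors $\bar u_{j_k}$ are linearly independent. In the invariant case, take them independent modulo the diagonal. Choose a linear map $\Lambda:\mathcal V\to\mathbb R^3$ with $\Lambda\bar u_{j_k}=e_k$. In the invariant case, choose it to vanish on the diagonal.

Identify $\mathbb R^d/U_j$ with $U_j^\perp$, and let $P_j$ be the orthogonal projection onto that space. If $N_i\subseteq U_j$, then $P_jX_i^\dagger Y_i$ equals $P_j\theta_i$ plus Gaussian noise. Add independent noise to make the noise covariance $\kappa P_j$, with one sufficiently large $\kappa$ for all such pairs $(i,j)$.

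For $k=1,2,3$, assign the tasks bijectively to positions that contain their kernels, with the target in position $j_k$. Let $W^k$ be the image under $\Lambda$ of the resulting list of measurements. Each list consists of independent measurements whose laws depend only on their positions. The $W^k$ therefore have a common law.

Given the parameters, $\operatorname{Cov}(\xi,W^k)=\Lambda\bar u_{j_k}=e_k$. Lemma 3.1 gives an improvement, which is invariant when $\Lambda$ vanishes on the diagonal. $\blacksquare$

### A.2 Gaussian Environments, Two Sources

**Lemma A.1.** *Let $Y,Y'$ be independent $\mathcal N(\mu,c)$ variables with $c>0$. For every $t>0$,*

$$\mathbb E\frac{t^2}{(t^2+Y^2)^2}\le96\,\mathbb E\frac{Y^2}{(t^2+Y^2)^2}+9\,\mathbb E\frac{t^2}{(t^2+Y^2+Y'^2)^2}.$$

*Proof.* The left side is at most $t^{-2}$. If $\mu^2+c\le t^2$, the last term is at least $t^{-2}$ by Jensen's inequality.

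Otherwise, assume by symmetry that $\mu\ge0$. For $|y|\le t/4$, the ratio of the density at $y+t/2$ to that at $y$ is $\exp\{-t(y+t/4-\mu)/(2c)\}$. If $\mu\ge t/2$, this is at least $1$. If $\mu<t/2$, then $c>3t^2/4$ and it is at least $e^{-1/3}>1/2$.

Put $\varphi=(t^2+Y^2)^{-2}$. Since $2(25/16)^2<5$, the density comparison gives $\mathbb E[\varphi;|Y|\le t/4]\le5\,\mathbb E[\varphi;|Y|>t/4]$. Hence $t^2\mathbb E\varphi\le6\cdot16\,\mathbb E[Y^2\varphi]$. $\blacksquare$

Let sources $1,2$ be relevant, and put $g_j=T_j/(T_j^2+S_1^2+S_2^2)$. These variables are square integrable, since the inverse squared norm of a nondegenerate three-dimensional Gaussian vector is integrable. Integration by parts and the exchangeability of $T_1,S_1$ give

$$\beta_1:=\mathbb E[\xi g_1]=\mathbb E\frac{S_1^2+S_2^2-T_1^2}{(T_1^2+S_1^2+S_2^2)^2}=\mathbb E\frac{S_2^2}{(T_1^2+S_1^2+S_2^2)^2}>0.$$

Define $\beta_2$ symmetrically. Apply Lemma A.1 conditionally, with $t^2=T_1^2+S_1^2$, $Y=S_2$ and an independent copy $S_2'$. By exchangeability,

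$$\mathbb Eg_1^2=\frac12\mathbb E\frac{t^2}{(t^2+S_2^2)^2}\le48\beta_1+9\,\mathbb E\frac{S_1^2}{(t^2+S_2^2+S_2'^2)^2}\le48\beta_1+9\beta_2.$$

The symmetric bound holds for $g_2$, so $\mathbb E(g_1+g_2)^2\le114(\beta_1+\beta_2)$. Thus $(g_1+g_2)/114$ has gain at least $(\beta_1+\beta_2)/114>0$. $\blacksquare$

### A.3 Gaussian Environments, Three Sources and Invariance

Let sources $1,2,3$ be relevant and put $D_j=T_j-S_j$. The vector $D$ is invariant and has law $\mathcal N(0,C)$. Here $C=\operatorname{Cov}(T)+K$, where $K$ is the diagonal of $\operatorname{Cov}(T)$. Hence $K\preceq C\preceq4K$. Joint normality gives $\mathbb E[\xi\mid D]=\mathbf 1^\top C^{-1}D$.

Let $f=\mathbf 1^\top D/\|D\|^2$ and $\phi(t)=\det(I+tC)^{-1/2}$. From $\|D\|^{-2}=\frac12\int_0^\infty e^{-t\|D\|^2/2}dt$ we get

$$\mu:=\mathbb E\|D\|^{-2}=\frac12\int_0^\infty\phi(t)\,dt,\qquad \mathbb E[\xi f]=\frac12\int_0^\infty\mathbf 1^\top(I+tC)^{-1}\mathbf 1\,\phi(t)\,dt.$$

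Let $t_0=1/\min_jK_{jj}$. For $t\le t_0$,

$$\mathbf 1^\top(I+tC)^{-1}\mathbf 1\ge\sum_j(1+4tK_{jj})^{-1}\ge1/5.$$

All eigenvalues of $t_0C$ are at least $1$, so $\phi(st_0)\le(2/(1+s))^{3/2}\phi(t_0)$ for $s\ge1$. Therefore $\int_{t_0}^\infty\phi\le4t_0\phi(t_0)\le4\int_0^{t_0}\phi$, and $\mathbb E[\xi f]\ge\mu/25$. Since $\mathbb Ef^2\le3\mu$, the correction $f/75$ has gain at least $\mu/1875>0$. $\blacksquare$

## B. Proof of the Converses

For fixed parameters $\theta=(\theta_0,\dots,\theta_n)$, write

$$b(\theta)=\mathbb E_\theta g,\qquad Q(\theta)=\mathbb E_\theta g^2,\qquad \Delta(\theta)=\mathbb E_\theta[g^2-2\xi g].$$

Then $b^2\le Q$ and $|\Delta|\le Q+2\sqrt{vQ}$. By Cauchy–Schwarz, $\Gamma_G(g)\ge0$ implies $\mathbb E_Gg^2\le4v$. The labels have a positive density in every environment. It therefore suffices to prove $\mathbb E_Gg^2=0$ for one $G$.

Let $F$ be a set of tasks containing $0$, and let $\zeta$ be standard Gaussian in $\mathbb R^F$. If we replace $\theta_j$ by $\theta_j+\sqrt\lambda\,\zeta_ju$ for $j\in F$, then

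$$\mathbb E[\xi g]=\lambda^{-1/2}\,\mathbb E[\zeta_0g]\tag{3}$$

for every square integrable $g$. Indeed, both $\xi$ and $\lambda^{-1/2}\zeta_0$ have covariance $X_0u$ with $Y_0$ and zero covariance with the source labels. By joint normality, their difference is independent of the data.

### B.1 A Two-Dimensional Inequality

The following is a form of the argument of Blyth (1951) and Stein (1956), with a prior that is a Gaussian scale mixture.

**Lemma B.1.** *For every $\delta>0$ there is a measure $\nu$ on $(0,\infty)$, with $\int(1+\lambda^{-1})\,d\nu<\infty$, that has the following property. Let $\Pi$ be an orthogonal projection of $\mathbb R^F$ of rank at most two. If measurable functions on $\mathbb R^F$ satisfy $b^2\le Q$ and $\sup_\lambda\mathbb EQ(\sqrt\lambda\,\Pi\zeta)<\infty$, then*

$$\int\mathbb E\Big[Q(\sqrt\lambda\,\Pi\zeta)-2\lambda^{-1/2}\zeta_0\,b(\sqrt\lambda\,\Pi\zeta)\Big]\,d\nu(\lambda)\ge\mathbb EQ(\Pi\zeta)-\delta.$$

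*Proof.* Condition on $\Pi\zeta$ and add unused coordinates if necessary. This reduces the claim to functions on $\mathbb R^2$, with $\zeta_0$ replaced by $a^\top\zeta$ for some $\|a\|\le1$.

For $0<\epsilon\le1/4$ and $\kappa=\epsilon^{1/\epsilon}$, let

$$p(y)=(1+\|y\|^2)^{-\epsilon}e^{-\kappa\|y\|^2}=\mathbb E\,e^{-(\kappa+W)\|y\|^2},\qquad W\sim\mathrm{Gamma}(\epsilon,1).$$

Thus $p$ is a mixture of $\mathcal N(0,\lambda I_2)$ densities with respect to a measure $\nu$. Its total mass is $\int p<\infty$, and $\int\lambda^{-1}d\nu=2\pi p(0)$. Also $p(y)\ge e^{-\|y\|^2/2}$, and

$$\int\frac{\|\nabla p\|^2}{p}\le8\pi\int_0^\infty\Big(\epsilon^2(1+t)^{-1-\epsilon}+\kappa^2t^{1-\epsilon}e^{-\kappa t}\Big)dt\le8\pi(\epsilon+\kappa^\epsilon)=16\pi\epsilon.$$

By Fubini's theorem, the left side of the claim equals

$$\int(pQ+2b\,a^\top\nabla p)\ge\frac12\int pQ-2\int\frac{\|\nabla p\|^2}p\ge\mathbb EQ(\zeta)-32\pi\epsilon.$$

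Take $\epsilon$ small enough. $\blacksquare$

### B.2 Gaussian Environments

Let $g$ be safe and take $G=\mathcal N(0,\lambda uu^\top)$, so that $\theta_j=z_ju$ with $z=\sqrt\lambda\,\zeta$. As functions of $z$, both $b$ and $Q$ depend only on the $r+1$ coordinates of the target and the relevant sources. For invariant $g$, they depend only on the differences of these coordinates.

In either case excluded by Theorem 4.1, they therefore factor through a projection of rank at most two. By (3), the integrand in Lemma B.1 is $-\Gamma_G(g)\le0$. Letting $\delta\to0$ gives $\mathbb E_Gg^2=0$ for $\lambda=1$. $\blacksquare$

### B.3 Arbitrary Environments

Let $g$ be safe. Assume that $q\le2$, or that $g$ is invariant and $q_{\rm inv}\le2$. Taking $G$ to be the empirical distribution of $\theta_0,\dots,\theta_n$ shows that $Q(\theta)\le4v(n+1)^{n+1}$. Thus $b$, $Q$ and $\Delta$ are bounded. They depend on $\theta$ only through $(X_i\theta_i)_i$.

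**Null schemes.** Let $\mathcal U$ be the finite set of all sums of the kernels $N_i$, including $\{0\}$. Write $P_U$ for the orthogonal projection onto $U$. Call a scheme $(U_i)\in\mathcal U^{n+1}$ *null* if $\mathbb EQ(\theta)\to0$ as $R\to\infty$, for independent $\theta_i\sim\mathcal N(0,I+RP_{U_i})$.

We prove that every such scheme is null. This suffices, because for the scheme $(N_0,\dots,N_n)$ the law of $(X_i\theta_i)_i$ does not depend on $R$. Nullity then gives $\mathbb E_Gg^2=0$ for $G=\mathcal N(0,I)$.

We use the following comparison. Suppose that two sequences of centered Gaussian laws in a fixed dimension have covariances within a constant factor of each other. Then uniformly bounded nonnegative functions have means tending to zero under one sequence if and only if they do under the other. To see this, whiten either law on the common support. The other laws are then tight, and their density ratios are uniformly bounded on each ball.

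Choose numbers $s(U)$, $U\in\mathcal U$, that are linearly independent over $\mathbb Q$ and strictly increasing under inclusion. A small perturbation of $\dim U$ will do. For any list $\omega\in\mathcal U^{n+1}$, put $\Phi(\omega)=\sum_is(\omega_i)$. Two lists have the same $\Phi$ exactly when they are rearrangements of each other.

We use downward induction on $\Phi$. Fix a scheme $\tau\in\mathcal U^{n+1}$, and suppose that all such schemes with larger $\Phi$ are null. Let $\mathcal R$ be the set of schemes that rearrange $\tau$, and let $\mathcal O=\{\omega_0:\omega\in\mathcal R\}$.

**Isolating $\mathcal R$.** For $M>1$ and $\lambda>0$, consider the environment proportional to

$$\sum_{U\in\mathcal U}M^{s(U)}G_U,\qquad G_U=\mathcal N\big(0,\ I+RP_U+\lambda\,\mathbb I\{U\in\mathcal O\}\,uu^\top\big).$$

Let $\Delta_\omega(R,\lambda)$ be the mean of $\Delta$ for independent $\theta_i\sim G_{\omega_i}$. Safety gives

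$$\sum_{\omega\in\mathcal U^{n+1}}M^{\Phi(\omega)}\Delta_\omega(R,\lambda)\le0.\tag{4}$$

For each list $\omega$, the list $\bar\omega=(\omega_i+N_i)_i$ is a scheme. We have $\Phi(\bar\omega)\ge\Phi(\omega)$, with equality only if $\bar\omega=\omega$. The matrices $X_iP_{\omega_i}X_i^\top$ and $X_iP_{\bar\omega_i}X_i^\top$ have the same range, so they are within a constant factor of each other.

If $\Phi(\bar\omega)>\Phi(\tau)$, the comparison and the induction hypothesis thus give $\Delta_\omega(R,\lambda)\to0$. Every other $\omega$ either lies in $\mathcal R$ or has $\Phi(\omega)<\Phi(\tau)$. Divide (4) by $M^{\Phi(\tau)}$, let $R\to\infty$, and then let $M\to\infty$. Since $\Delta$ is bounded,

$$\limsup_{R\to\infty}\sum_{\omega\in\mathcal R}\Delta_\omega(R,\lambda)\le0\qquad\text{for every }\lambda>0.\tag{5}$$

**Reduction to two dimensions.** Fix $\omega\in\mathcal R$. Its open positions are $F=\{j:\omega_j\in\mathcal O\}$, and $0\in F$. For $z\in\mathbb R^F$, extended by zeros, let $Q_R^\omega(z)$ and $b_R^\omega(z)$ be the means of $Q$ and $b$ at $(\theta_j+z_ju)_j$, where $\theta_j\sim\mathcal N(0,I+RP_{\omega_j})$ independently. Then $(b_R^\omega)^2\le Q_R^\omega$, and (3) gives

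$$\Delta_\omega(R,\lambda)=\mathbb E\Big[Q_R^\omega(\sqrt\lambda\,\zeta)-2\lambda^{-1/2}\zeta_0\,b_R^\omega(\sqrt\lambda\,\zeta)\Big].\tag{6}$$

Let $\mathcal K$ be the space of $z'\in\mathbb R^F$ for which $\sum_jz'_j\bar u_j$ is zero or, in the invariant case, lies in the diagonal. By assumption, the projection $\Pi$ onto $\mathcal K^\perp$ has rank at most two.

For $z'\in\mathcal K$ we can write $z_j'u=t+k_j$ for all $j$, where $k_j\in\omega_j$, and where $t=0$ unless we are in the invariant case. The common shift $t$ changes neither $Q$ nor $b$. The shift $k_j$ changes $\mathcal N(0,I+RP_{\omega_j})$ by $o(1)$ in total variation. Hence $Q_R^\omega(z)-Q_R^\omega(\Pi z)\to0$ for every $z$, and likewise for $b_R^\omega$.

Integrate (6) against the measure $\nu$ of Lemma B.1. By dominated convergence, inserting or removing $\Pi$ in the arguments costs $o(1)$. The lemma gives

$$\int\Delta_\omega(R,\lambda)\,d\nu(\lambda)\ge\mathbb EQ_R^\omega(\zeta)-\delta-o(1).$$

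Sum over $\omega\in\mathcal R$, and apply (5) with the reverse Fatou lemma. This yields $\limsup_R\mathbb EQ_R^\tau(\zeta)\le|\mathcal R|\delta$. Since $\delta$ is arbitrary, the limit is zero. By the comparison, $\tau$ is null. $\blacksquare$

## C. Proof of the Corollaries

Say that position $j$ of a scheme *accepts* task $i$ if $N_i\subseteq U_j$.

**Corollary 4.3.** The number $q(\tau)$ counts the open positions with $u\notin U_j$. In the scheme $\tau_0=(\mathbb R^d,N_1,\dots,N_n)$ every position is open, so $q(\tau_0)=r$. If $u\notin N_i+N_j$, put this subspace in positions $0,i,j$ and $\mathbb R^d$ elsewhere. This scheme has $q(\tau)=3$.

Conversely, suppose that $r\le2$ and that three open positions have $u\notin U_j$. They accept only the target and the relevant sources. Thus $r=2$, and these three tasks fill the three positions in every valid rearrangement. If no position accepted both sources, one source would be accepted by only one of the three positions, and that position would not be open. So one of the three subspaces contains both kernels. $\blacksquare$

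**Corollary 4.4.** For almost all designs, $r=n$ and $N_i+N_j=\mathbb R^d$ for distinct sources. Theorem 4.1 and Corollary 4.3 give three entries of the table.

For the last entry, note that a proper subspace accepts at most one source. Consider any scheme $\tau$.

- If $U_0$ is proper and accepts no source, only position $0$ is open.
- If $U_0$ is proper and accepts source $i$, and $U_i$ is proper, only positions $0$ and $i$ can be open.
- Otherwise, after at most one valid swap, $U_0=\mathbb R^d$. The natural maps $\mathbb R^d/N_i\to\mathbb R^d/U_i$ then show that $q_{\rm inv}(\tau)\le q_{\rm inv}(\tau_0)$.

Hence $q_{\rm inv}\ge3$ if and only if $q_{\rm inv}(\tau_0)\ge3$. With $\Psi$ the stacked source design,

$$q_{\rm inv}(\tau_0)=\operatorname{rank}\big[\Psi,\ \operatorname{diag}(X_1u,\dots,X_nu)\big]-\operatorname{rank}\Psi.$$

Take $u$ as the first basis vector, and reduce block $i$ modulo $X_iu$. What remains of $\Psi$ is a generic $n(m-1)\times(d-1)$ matrix. The first rank is therefore $n+\min\{n(m-1),d-1\}$, and the second is $\min\{nm,d\}$. Their difference is at least three exactly when $n\ge4$ and $nm\ge d+3$. $\blacksquare$

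## D. Proofs for Many Tasks

### D.1 Proof of Theorem 5.1

The assumptions give infinitely many relevant sources. Reserve three of them.

**Confidence sets.** For each source $i$, fix a dense sequence $(\varphi_{i,a})_a$ in the unit ball of $C_0(\mathbb R^{m_i})$. At level $\ell$, choose for each $i\le\ell$ a set $I_{i,\ell}$ of $\ell^3$ unreserved sources $j$ with $m_j=m_i$ and $\|X_j-X_i\|\le1/\ell$. Let $\mu_{i,\ell}(G)$ be the average of the laws of their label vectors. Put $\psi(G)=(\int\varphi_{i,a}\,d\mu_{i,\ell}(G))_{i,a\le\ell}$.

Let $\hat\psi$ consist of the corresponding empirical averages, rounded to multiples of $1/\ell$. The convex set

$$\mathcal C=\{G':\|\psi(G')-\hat\psi\|_\infty\le2/\ell\}$$

takes finitely many values. By Hoeffding's inequality, it contains the true environment except with probability $\delta_\ell=2\ell^2e^{-\ell/2}$.

**The learner.** Let $\mathcal F_\ell$ be the set of functions of $Z$ bounded by $\ell$. It is convex and weak-* compact in $L^\infty$. On this set, $\Gamma_{G'}$ is concave and upper semicontinuous, and it is affine in $G'$.

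Choose $f_\ell\in\mathcal F_\ell$ to maximize $\inf_{G'\in\mathcal C}\Gamma_{G'}$, and put $f_\ell=0$ if $\mathcal C$ is empty. When $G\in\mathcal C$, the set $\mathcal C$ lies in $\mathcal B_\ell=\{G':\|\psi(G')-\psi(G)\|_\infty\le4/\ell\}$. Conditioning on the sources gives

$$\Gamma_G(f_\ell)\ge(1-\delta_\ell)M_\ell-h_\ell,\tag{7}$$

where

$$M_\ell=\max_{f\in\mathcal F_\ell}\inf_{G'\in\mathcal B_\ell}\Gamma_{G'}(f)\ge0,\qquad h_\ell=\delta_\ell(\ell^2+2\ell\sqrt v)\to0.$$

**The limit of $M_\ell$.** We use the minimax theorem of Fan (1953). It allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, if the function is concave and upper semicontinuous in the first variable and convex in the second. So there are $G_\ell\in\mathcal B_\ell$ with $\max_{\mathcal F_\ell}\Gamma_{G_\ell}\le M_\ell+1/\ell$.

For each $i$, the measures $\mu_{i,\ell}(G_\ell)$ converge vaguely, and hence weakly, to the law of $Y_i$ under $G$. By spanning, there are $k$ and $c>0$ with $\max_{1\le i\le k}\|X_i\theta\|\ge2c\|\theta\|$ for all $\theta$. By symmetry of the noise, $\|Y_j\|\ge\|X_j\theta_j\|$ with conditional probability at least $1/2$. Thus, for large $\ell$ and all $t>0$,

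$$G_\ell(\|\theta\|>t)\le2\sum_{i=1}^k\mu_{i,\ell}(G_\ell)\big(\|y\|\ge ct\big).$$

The sequence $G_\ell$ is therefore tight. Any weak limit point $G'$ gives each source label vector the same law as $G$ does. Dividing characteristic functions by that of the noise shows that $G'\sim G$.

Choose a subsequence along which $M_\ell$ tends to its lower limit and $G_\ell\to G'$. For a bounded function $f$ of $Z$, the conditional gain is bounded and continuous in $\theta_0$. Hence $\liminf M_\ell\ge\Gamma_{G'}(f)$. Taking the supremum over $f$ gives $\liminf M_\ell\ge J(G')\ge J_*(G)$.

**Exact safety.** Apply Lemma 3.2 to $f_\ell$ with $h=h_\ell$ and $\eta=\sqrt{h_\ell}$. Let $\ell$ increase with $n$ slowly enough that the required sources are available, and use the zero correction until this is possible with $h_\ell<1$. Every resulting correction is safe, and $\mathbb P_G(A)\to1$.

Both $M_\ell$ and $\mathbb P_G(A)$ depend on $G$ only through its equivalence class. By (7), $\liminf_n\inf_{G'\sim G}\Gamma_{G'}(g_n)\ge J_*(G)$. The reverse bound holds for every correction. $\blacksquare$

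### D.2 Proof of Theorem 5.2

All sums below run over the unreserved sources. The constants $c,C$ and the meaning of "large $n$" do not depend on $G$.

Apply (2) to $H=\theta\theta^\top$. Since the designs are bounded, for every $\theta$ at least $cn$ sources satisfy $\|X_i\theta\|\ge c\|\theta\|$. In particular, three relevant sources exist. By this fact and (2), both least squares problems in Algorithm 1 have Hessians bounded below by $cn$. Thus

$$(\hat\alpha,\hat H)=\frac1n\sum_i\psi_i(Y_i),\qquad \|\psi_i(y)\|\le C(1+\|y\|^2).$$

This estimate is unbiased for $(\mathbb E\theta,\mathbb E\theta\theta^\top)$ whenever these moments exist.

**Safety.** By Lemma 3.2, it suffices to prove $\Gamma_G(f)\ge-n^{-3}$. Conditionally on the sources, the gain of $f$ is always at least $-CB^6$. Let $p_i=\mathbb P(\|Y_i\|>B)$.

If $\sum_ip_i>\sqrt n$, then Step 4 sets $f=0$ except with probability $e^{-\sqrt n}$, and the claim follows.

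Suppose instead that $\sum_ip_i\le\sqrt n$, and let $\beta=G(\|\theta\|>B^2)$. The first paragraph and the symmetry of the noise give $\sum_ip_i\ge cn\beta$. Hence $\beta\le Cn^{-1/2}$. Let $G_0$ be $G$ conditioned on $\|\theta\|\le B^2$, with mean $\alpha_0$ and covariance $\Sigma_0$. By Cauchy–Schwarz,

$$\big\|\mathbb E_G[\psi_i(Y_i);\|Y_i\|\le B]-\mathbb E_{G_0}\psi_i(Y_i)\big\|\le CB^4(\beta+\sqrt{p_i}).$$

The average of the right side is at most $CB^4n^{-1/4}$. Apply Hoeffding's inequality to the truncated summands. Outside an event of probability $Ce^{-c\sqrt n}$, either Step 4 sets $f=0$, or

$$\|\hat\alpha-\alpha_0\|+\|\hat\Sigma-\Sigma_0\|_F\le B^Cn^{-1/4}.\tag{8}$$

Under $G_0$, a linear correction $w^\top(Z-a)$ has gain

$$2w^\top u-w^\top(\Sigma_0+V)w-\big(w^\top(\alpha_0-a)\big)^2.$$

At $a=\alpha_0$ and $w=(\Sigma_0+V)^{-1}u$, this is at least $cB^{-4}$. Using estimates that satisfy (8) changes it by at most $B^Cn^{-1/4}$. Under $G_0$, clipping occurs only when $\|Z-\theta_0\|\ge cB^3$, and it changes the gain by at most $C/n$. Passing from $G_0$ to $G$ costs at most $CB^6\beta$.

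For large $n$, the conditional gain is therefore nonnegative outside the exceptional event. Hence $\Gamma_G(f)\ge-CB^6e^{-c\sqrt n}\ge-n^{-3}$.

**Gaussian risk.** Fix $G=\mathcal N(\alpha,\Sigma)$ and let $f^*=u^\top(\Sigma+V)^{-1}(Z-\alpha)$. This is the conditional mean of $\xi$ given the data, so

$$\Gamma_G(f)=J(G)-\mathbb E(f-f^*)^2.$$

The summands $\psi_i(Y_i)$ are independent and have bounded fourth moments. Thus $\hat\alpha$ and $\hat\Sigma$ have mean squared error $O(1/n)$. The map $\Sigma\mapsto(\Sigma+V)^{-1}$ is bounded and Lipschitz on positive semidefinite matrices, and $Z$ is independent of the estimates. It follows that $\mathbb E(f^\circ-f^*)^2=O(1/n)$.

By Gaussian tail bounds, Step 4 sets $f=0$ with probability $O(n^{-2})$, and $\mathbb E[(f^*)^2;|f^*|>B^3]=O(n^{-2})$. Clipping is a contraction, so $\mathbb E(f-f^*)^2=O(1/n)$.

Finally, $A=\{1+\|S\|^2\le n/3\}$ has probability $1-O(n^{-2})$. Lemma 3.2 gives a gain of at least $J(G)-O(1/n)$. $\blacksquare$
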